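\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}

\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\title{\bf Control Time and Circuit Complexity\\ of Symmetric Spin Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $n$ spin $\frac12$ particles with a uniform all-to-all Ising interaction, driven by one common field of unbounded amplitude. We ask how long it takes to approximate a \emph{given} operation on the space of permutation invariant states. Label the $n+1$ Dicke states in binary. When $n+1=2^q$, we prove that three costs nearly agree for every target: $n$ times the control time, the number of interaction pulses, and the number of two-qubit gates on $q$ qubits without ancillas. Precisely, fix $\delta>0$ and let $\eps$ be at least an inverse power of $n$. A solution of cost $s\geq1$ in one sense gives solutions of cost $(\log n)^{O(1)}s^{1+\delta}\eps^{-\delta}$ in the other two, with additional error $\eps$. For all large $n$, we also show that every Dicke state can be prepared to error $\eps$ in time $(\log n)^{O(1)}\eps^{-\delta}/n$, and that the rotations of a spin $n/2$ have ancilla-free circuits with $(\log n)^{O(1)}\eps^{-\delta}$ gates. The results are asymptotic existence statements, and the power of $\log n$ depends on $\delta$.
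\end{abstract}

\section{Introduction}

The dynamical Lie algebra of a quantum system tells us which evolutions are available. It does not tell us which of them are available \emph{quickly}, and for a large system this second question decides what can be done. In this paper we address it for the symmetric spin network
\begin{equation}\label{ham}
H(t)=\sum_{1\le k<l\le n}\sigma_z^{(k)}\sigma_z^{(l)}
+u_x(t)\sum_{k=1}^n\sigma_x^{(k)}+u_y(t)\sum_{k=1}^n\sigma_y^{(k)}.
\end{equation}

Albertini and D'Alessandro \cite{AD} studied (\ref{ham}) as a way to produce entangled states, such as $GHZ$ and $W$ states, without addressing individual spins. The system is controllable on the space $\cS$ of permutation invariant states.\footnote{On the full Hilbert space there are constraints on the phases between spin sectors when $n\ge4$ \cite{KLC}. They do not affect $\cS$.} For $n=2$ and $n=3$ they gave control laws based on Cartan decompositions, a method which is time optimal for $n=2$ \cite{KBG}. For general $n$, polynomial bounds on the number of operations are given in \cite{Gutman}, and numerical work suggests that some states are much easier than a typical one \cite{Bond}. A few particular targets are known to be fast in richer models. General all-to-all Hamiltonians produce $GHZ$ and $W$ states in time $n^{-1+\delta}$, using ancillas and many-body couplings \cite{Yin}, and two-body couplings perform $GHZ$ encoding in time $O(\log n/n)$ \cite{Shou}. The central Dicke state can be reached with $O(\log n)$ expected rounds of measurement and feedback \cite{Yu}.

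We give a criterion that applies to every target. A basis of $\cS$ is formed by the Dicke states $|m\rangle$, $0\le m\le n$, where $|m\rangle$ is the normalized sum of the strings with $m$ ones. Regard the binary digits of $m$ as qubits. Below, the controls are unbounded, the error $\eps$ is at least an inverse power of $n$, and ``nearly $s$'' means at most $(\log n)^{O(1)}(1+s)^{1+\delta}\eps^{-\delta}$ for any fixed $\delta>0$.

\medskip
\noindent{\bf The results are the following.}
\begin{enumerate}
\item A circuit of $s\le n^{O(1)}$ gates on $\lfloor\log_2(n+1)\rfloor$ such qubits is approximated by the network in a time $T$ with $nT$ nearly $s$, or with nearly $s$ interaction pulses (Theorem \ref{T1}). In particular, at fixed error every Dicke state is prepared in time $(\log n)^{O(1)}/n$.
\item Conversely, every evolution on $\cS$ of duration $T$, or with $P$ interaction pulses, is approximated by nearly $nT$, or nearly $P$, gates on $\lceil\log_2(n+1)\rceil$ qubits, with no ancillas (Theorem \ref{T2}).
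\item When $n+1$ is a power of two, the time optimal control problem on $\cS$ is therefore equivalent in this sense, target by target, to the problem of quantum circuit complexity (Theorem \ref{T3}).
\end{enumerate}

The closest work to the first result is that of Lutz, Trivedi and Cirac \cite{LTC}. They use the same binary labelling and compile circuits by addressing neighbouring levels, with an overhead polynomial in $n$. Here the overhead is polynomial in $\log n$. Computation with many qubits stored in one oscillator, assisted by physical qubits, appears in \cite{BDK}. For the second result, the known polylogarithmic circuits for large spin rotations \cite{IJJS,GK} have a better dependence on $\eps$ than ours, but use ancillas. Zalka \cite[\S4.8]{Zalka} asked whether ancillas can be avoided, and Theorem \ref{T2} shows that such circuits exist. Avoiding them is essential for the third result, since the network has no room to store them. A relation between optimal control and gate complexity was introduced in \cite{NDGD}, with a cost function built from the qubit structure. The Hamiltonian (\ref{ham}), by contrast, makes no reference to the digits of $m$.

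Our constants are large, and some choices are made at random. We make no claim about the classical cost of finding the controls or the circuits.

\subsection{Definitions and elementary properties}

Put $N=n+1$ and $j=n/2$. The space $\cS$ carries the spin $j$ representation, with
\[
J_z|m\rangle=(j-m)|m\rangle,\qquad J_-|m\rangle=\sqrt{(m+1)(n-m)}\,|m+1\rangle .
\]
On $\cS$, the Hamiltonian is $2J_z^2+2u_xJ_x+2u_yJ_y$ up to a constant. The controls are piecewise constant, with no bound on their amplitude. Thus every \emph{rotation} $e^{-i\theta w\cdot J}$, $|w|=1$, is obtained as accurately and as quickly as we wish. An interaction pulse, or \emph{twist}, is an operator $e^{-itJ_z^2}$. Up to a phase, it has period $2\pi$ in $t$.

We call $m$ a \emph{level} and $m/n$ its \emph{height}. A function $f$ on $[0,1]$ is identified with the diagonal operator $f(m/n)$. The projector on a set $E$ of levels is $\Pi_E$. A \emph{translation} is an operator $\sum_{m\in E}|m+k\rangle\langle m|$, where $E$ is an interval. A \emph{window} is a set of $2^q$ consecutive levels $k_0,\dots,k_0+2^q-1$, and its qubits are the digits of $m-k_0$. A \emph{gate} is an element of $SU(4)$ applied to any two qubits. A gate on a window acts as the identity on the remaining levels.

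We write $\|\cdot\|$ for the operator norm and $\|A\|_2^2=\mathrm{tr}(A^\dagger A)/N$. We say that $V$ \emph{$\eps$-approximates} $U$ if $\|V-e^{i\alpha}U\|\le\eps$ for some real $\alpha$. For a unitary $U$ on $\cS$ we consider three costs of $\eps$-approximating it:
\begin{itemize}
\item $T_\eps(U)$, the infimum of the durations of the controls;
\item $P_\eps(U)$, the least number of twists in a product of twists and rotations;
\item $C_\eps(U)$, the least number of gates on the $q$ qubits, when $N=2^q$.
\end{itemize}

Under conjugation by rotations, the operators on $\cS$ split as $\bigoplus_{l=0}^nV_l$, where $V_l$ is irreducible of dimension $2l+1$. The polynomials of degree at most $d$ in $J_x,J_y,J_z$ form the space $\bigoplus_{l\le d}V_l$. It is spanned by the operators $J_\pm^rp(J_z)$ with $r+\deg p\le d$.

\section{Control time and circuit complexity}

In this section $\delta>0$ and $a>0$ are arbitrary. Each statement holds for suitable $b$ and $n_0$, depending only on $\delta$ and $a$, for all $n\ge n_0$ and all $n^{-a}\le\eps\le1$.

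\begin{theorem}[From circuits to controls]\label{T1}
Let $U$ be a product of $s$ gates on any window of $\cS$, with $1\le s\le n^a$. Then
\[
nT_\eps(U)\le(\log n)^b s^{1+\delta}\eps^{-\delta},\qquad
P_\eps(U)\le(\log n)^b s^{1+\delta}\eps^{-\delta}.
\]
\end{theorem}

\begin{theorem}[From controls to circuits]\label{T2}
Let $U$ be an evolution of (\ref{ham}) on $\cS$ of duration $T$, or a product of rotations and $P$ twists. Put $s=1+nT$ or $s=1+P$, respectively. There is a circuit on $\lceil\log_2N\rceil$ qubits, with at most $(\log n)^bs^{1+\delta}\eps^{-\delta}$ gates, whose restriction to the first $N$ levels $\eps$-approximates $U$.
\end{theorem}

\begin{theorem}[Equivalence]\label{T3}
Let $n+1=2^q$, and let $X,Y$ be any two of the costs $1+nT$, $1+P$, $1+C$. For every unitary $U$ on $\cS$,
\[
X_{2\eps}(U)\le(\log n)^b\,Y_\eps(U)^{1+\delta}\eps^{-\delta}.
\]
The same holds for the costs of transferring one given state of $\cS$ to another.
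\end{theorem}

\begin{proof}
Take a solution of cost at most $Y_\eps+1$. If it is not already a circuit, convert it by Theorem \ref{T2}, with error $\eps/2$. Every $q$-qubit unitary is a product of $O(q^24^q)$ gates up to a phase \cite{NC}, so we may assume that the circuit has at most $n^3$ gates. Apply Theorem \ref{T1} with error $\eps/2$, and rename $\delta$.
\end{proof}

For example, when $n+1=2^q$ and the error is fixed, the Fourier transform of the Dicke basis takes time $(\log n)^{O(1)}/n$. So does the free Ising evolution on $\cS$ over an arbitrarily long interval.

\begin{corollary}\label{cor}
Starting from $|00\cdots0\rangle$, every Dicke state and the $GHZ$ state can be prepared to error $\eps$ in time $(\log n)^b\eps^{-\delta}/n$. They can also be prepared with $(\log n)^b\eps^{-\delta}$ twists. Here $n+1$ need not be a power of two.
\end{corollary}

\begin{proof}
Let $q=\lfloor\log_2N\rfloor$. One of $m$ and $n-m$ is less than $2^q$, and that level is reached by at most $q$ bit flips. The rotation by $\pi$ about the $x$ axis exchanges the two levels. For the $GHZ$ state, prepare $(|0\rangle+|2^q-1\rangle)/\sqrt2$ in the lowest window. If $N\ne2^q$, move the level $2^q-1$ to $n$ by bit flips in the highest window, which does not contain $0$. A rotation about $z$ corrects the relative phase.
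\end{proof}

The proofs of Theorems \ref{T1} and \ref{T2} use a dynamical Lie algebra $\cL$ that keeps track of cost. The difficulty is that a gate on the digits of $m$ can have degree of order $n$ in $J$, while we can afford only a bounded nesting of commutators. We therefore extract an \emph{associative} algebra $\cA$ from $\cL$. Random kicks raise the degree of an operator to order $n$ in $O(\log n)$ steps, and this forces $\cA$ to contain the identity. Gates can then be assembled by sums and products.

\section{Dynamical Lie algebra analysis}

All operators below are families indexed by $n$ and possibly by other parameters. Bounds are uniform in those parameters, and $n$ is large. We use the following terms.
\begin{itemize}
\item A quantity is \emph{polylog} if it is at most $(\log n)^{O(1)}$. The letter $\Lambda$ denotes such quantities.
\item A \emph{short combination} is a linear combination of polylog many terms with polylog coefficients.
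\item A quantity is \emph{negligible} if it is $O(n^{-k})$ for every $k$. We write $x\approx y$ if $\|x-y\|$ is negligible.
\item A function of $n$ and $\eps$ is \emph{mild} if, for all $\delta,a>0$, there is $b$ such that it is at most $(\log n)^b\eps^{-\delta}$ for $n^{-a}\le\eps\le1$.
\end{itemize}

A function, supported in a fixed interval or of fixed period, is \emph{tame} if $\|f^{(k)}\|_\infty\le e^\Lambda\Lambda^k(k!)^2$ for all $k$. By integration by parts, its Fourier coefficients are $O(\exp(\Lambda-c\sqrt{|\nu|/\Lambda}))$. Hence, for any polylog $\Lambda'$, it is within $e^{-\Lambda'}$ of a trigonometric polynomial of polylog degree. Expanding the exponentials gives the same statement for algebraic polynomials on a fixed interval. Tameness is preserved by products, and by multiplication by a function that is holomorphic and bounded by $e^\Lambda$ within distance $1/\Lambda$ of the support. A \emph{cutoff} is a fixed tame function with values in $[0,1]$. Such functions are built from $e^{-1/x}$ in the usual way.

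\subsection{The Lie algebra of cheap Hamiltonians}

We treat two models together.
\begin{itemize}
\item In the \emph{spin model} the space is $\cS$. A \emph{step} is a rotation or a twist with $|t|\le1/n$. We put $\cP_d=\bigoplus_{l\le d}V_l$.
\item In the \emph{circuit model} the space is $\mathbb C^M$, with $M=2^q$ and $n/8\le M<2N$. A \emph{step} is a gate. We let $\cP_d$ be the span of the $D^rS^{r'}$ with $|r|,|r'|\le d$, where $D|m\rangle=e^{2\pi im/M}|m\rangle$ and $S|m\rangle=|m+1\bmod M\rangle$.
\end{itemize}
A unitary is \emph{cheap} if it is $\eps$-approximated by a mild number of steps. Let $\cL$ consist of the operators $x$ of polylog norm such that $e^{itH}$ is cheap for $|t|\le1$ and $H=\mathrm{Re}\,x,\ \mathrm{Im}\,x$. We call these unitaries the \emph{exponentials of $x$}.

\begin{lemma}\label{closure}
$\cL$ is closed under adjoints, negligible perturbations, conjugation by cheap unitaries, commutators and short combinations. More precisely, for operators and coefficients of polylog size, the exponentials of $[x,y]$ are $\eps$-approximated by a mild number of exponentials of $x$ and $y$. Those of a combination of $k$ terms require $k^3$ times a mild number of exponentials of the terms.
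\end{lemma}

\begin{proof}
The first three properties are immediate. For each $p$ there is a product formula with $O(k)$ factors for $\exp(t\sum_{i\le k}A_i)$, with error $O((t\sum\|A_i\|)^{p})$ \cite{Suzuki}. There is also one with $O(1)$ factors for $\exp(t^2[A,B])$, with error $O((t\|A\|+t\|B\|)^p)$ \cite{CW}. Here the operators are skew-Hermitian and the constants depend only on $p$. Subdivide the time, and choose $p$ large in terms of $\delta$.
\end{proof}

An operator is \emph{smooth} if it has polylog norm and is at negligible distance from $\cP_d$ for some polylog $d$. Smooth Hamiltonians are cheap even after multiplication by $n$. The proof is in Appendix A.

\begin{proposition}\label{smooth}
In either model, let $H(\tau)$, $0\le\tau\le1$, be Hermitian, piecewise continuous and uniformly smooth. Up to a phase and a negligible error, the evolution generated by $nH(\tau)$ is a product of polylog many steps. In particular, smooth operators belong to $\cL$.
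\end{proposition}

\subsection{Localization}

Fix $\rho=10^{-6}$ and a cutoff $c$, equal to $1$ near $0$ and supported in $[-\rho^2/4,\rho^2/4]$. For a unit vector $u$, define the operator on $\cS$
\[
c_u=c\big(\tfrac12(1-u\cdot J/j)\big).
\]
It is smooth, and $gc_ug^{-1}=c_{gu}$ for every rotation $g$. By Schur's lemma, $\int c_u^2\,du=\gamma\one$ for the uniform probability measure, where $\gamma=\|c_u\|_2^2$ is bounded below. The \emph{height} of $u$ is $(1-u_z)/2$.

\begin{lemma}\label{caps}
Let $u,w$ be unit vectors, and let $Q$ be the spectral projector of $B=w\cdot J/j-w\cdot u$ outside $[-2\rho,2\rho]$. Then $Qc_u\approx0$. Consequently $c_uc_v\approx0$ if $|u-v|>4\rho$, and $c_u$ is negligible on the levels whose height differs from that of $u$ by more than $\rho$.
\end{lemma}

\begin{proof}
We may take $u=(0,0,1)$. Put $R=\lceil\log^2n\rceil$. The matrix $B$ is tridiagonal, and on the levels $m\le\rho^2n/4+R$ its norm is at most $\rho+\rho^2/2+o(1)\le3\rho/2$. Thus $\|Qc_u\|\le(2\rho)^{-R}\|B^Rc_u\|\le(3/4)^R$. For the consequences, take $w$ parallel to $u-v$, or to the $z$ axis.
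\end{proof}

We now define a group $\cG$ and operators $p_u\in\cL$ in each model. In the spin model, $\cG$ is the group of rotations, $p_u=c_u$, and $u,v$ are \emph{separated} if $|u-v|\ge10^{-2}$. In the circuit model, the $14$ leading digits divide the levels into $2^{14}$ blocks. There $p_u$ is the projector on block $u$, the group $\cG$ permutes the values of the leading digits, and separated means distinct.

In both models $gp_ug^{-1}=p_{gu}$, and $p_up_v\approx0$ for separated $u,v$. Moreover, for each $e$ there is a short combination
\begin{equation}\label{part}
\one\approx\sum_i\lambda_i\,g_ip_e^2g_i^{-1},\qquad g_i\in\cG .
\end{equation}
This is clear for circuits. For spins, replace $c_e^2$ by a nearby element of $\cP_d$ and apply Carath\'eodory's theorem, in that space of polylog dimension, to its average over rotations.

\begin{lemma}\label{move}
Let $x\in\cL$ and $g,g'\in\cG$. If $u,v$ are separated and $gu,g'v$ are separated, then $g\,p_uxp_v\,g'^{-1}\in\cL$.
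\end{lemma}

\begin{proof}
Consider the spin model. Suppose that $|w\cdot(u-v)|\ge10\rho$. Let $f_w$ be a cutoff function of $w\cdot J/j$, equal to $1$ within $2\rho$ of $w\cdot u$ and to $0$ beyond $4\rho$. By Lemma \ref{caps}, $f_wp_u\approx p_u$ and $f_wp_v\approx0$. Taking $w$ parallel to $u-v$, we obtain
\[
y:=-[p_u,[p_v,x]]\approx p_uxp_v+p_vxp_u,\qquad [f_w,y]\approx p_uxp_v-p_vxp_u .
\]
Hence $p_uxp_v\in\cL$.

By conjugation we may assume $g'=\one$. For $w$ as above, $V=\exp(-i\theta(w\cdot J)f_w)$ is cheap by Proposition \ref{smooth}, and
\[
V\,p_uxp_v\,V^\dagger\approx e^{-i\theta w\cdot J}p_uxp_v .
\]
It suffices to write $g$ as a product of two rotations to which this applies in turn. Put $u'=gu$. If $u'\ne u$, let $w$ point along the perpendicular from the line $uu'$ to $v$. A rotation about $w$ takes $u$ to $u'$. The triangle $uu'v$ has circumradius at most $1$, so
\[
|w\cdot(u-v)|\ge\tfrac12|v-u|\,|v-u'|\ge10\rho .
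\]
What remains of $g$ is a rotation about $u'$, and $u'\cdot(u'-v)=\frac12|u'-v|^2\ge10\rho$.

In the circuit model, the first part holds with $p_u$ in place of $f_w$. We then conjugate by a permutation taking $(u,v)$ to $(gu,g'v)$.
\end{proof}

\subsection{The associative algebra}

Let $\cA$ consist of the operators $x$ of polylog norm such that
\[
p_u\,gxg'\,p_v\in\cL\quad\text{for all }g,g'\in\cG\text{ and all separated }u,v .
\]
The definition is modelled on the way products are recovered from brackets of off-diagonal blocks in root graded Lie algebras \cite{BM}.

We shall use the matrix Hoeffding inequality \cite{Tropp} in the following form. If a random Hermitian matrix of size $O(n)$ has norm at most $\Lambda$, then for $0<\eta\le1$ its expectation is within $\eta$ of the mean of some $O(\Lambda^2\eta^{-2}\log n)$ of its values.

\begin{lemma}\label{alg}
In either model:
\begin{enumerate}
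\item[(i)] $\cA$ is closed under adjoints, negligible perturbations, short combinations, multiplication by elements of $\cG$, and products of a bounded number of factors.
\item[(ii)] If $y\in\cL$, and $p_uyp_v\approx0$ whenever $u,v$ are not separated, then $y\in\cA$.
\item[(iii)] If an orthogonal projector $\Pi$ is the average of a family in $\cA$ under a probability measure, then $\Pi\in\cA$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Only products need an argument. Choose $e$ separated from $u$ and $v$. By (\ref{part}) and $p_vp_u\approx0$,
\begin{equation}\label{prod}
p_u\,gxyg'\,p_v\approx\sum_i\lambda_i\,[\,p_u\,gxg_i\,p_e,\ p_e\,g_i^{-1}yg'\,p_v\,].
\end{equation}

(ii) We have $p_u\,gyg'\,p_v=g\,(p_{g^{-1}u}\,y\,p_{g'v})\,g'$. Either this is negligible or Lemma \ref{move} applies.

(iii) Fix $\delta$ and let $\eps$ be given. Taking Hermitian parts, choose a mean $y$ of $k\le\Lambda\eps^{-2\delta}$ members of the family with $\|y-\Pi\|\le\eps^\delta/\log n$. Fix a polynomial $f$ such that $f$ vanishes at $0$, and $1-f$ vanishes at $1$, to order $\lceil1/\delta\rceil$. Then $\|f(y)-\Pi\|\le\eps/10$. So it suffices to approximate the exponentials of $p_u\,gf(y)g'\,p_v$.

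The degree of $f$ is fixed. By (\ref{prod}) and Lemma \ref{closure}, we need a mild number of the corresponding exponentials for $y$. Each of these costs $k^3$ times a mild number of steps. The accuracies required along the way are at least $\eps^{O(1)}/\Lambda$, which preserves mildness. The total is at most $\Lambda\eps^{-7\delta}$, and $\delta$ was arbitrary.
\end{proof}

In the spin model, nothing so far shows that $\cA$ contains an operator which is not negligible. This is the role of the next lemma, which is proved in Appendix B.

\begin{lemma}\label{scr}
In the spin model there is a product $V$ of $O(\log n)$ steps such that $A=V(J_z/j)V^\dagger$ satisfies
\[
\sum_{\alpha=x,y,z}\|[J_\alpha,A]\|_2^2\ge\tfrac14N^2\|A\|_2^2 .
\]
\end{lemma}

\begin{proposition}\label{unit}
In either model $\one\in\cA$. Hence $\cG\subset\cA$, and $p_u\in\cA$.
\end{proposition}

\begin{proof}
In the circuit model, every bounded operator on the $14$ leading qubits is in $\cL$, and therefore in $\cA$.

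In the spin model take $A\in\cL$ from Lemma \ref{scr}. We have $\|A\|=1$ and $\|A\|_2^2\ge\frac13$. Every operator $B$ satisfies $\|B\|_2^2=\gamma^{-2}\iint\|c_uBc_v\|_2^2\,du\,dv$. With $E_\alpha(u)=J_\alpha/j-u_\alpha$,
\begin{equation}\label{split}
c_u[J_\alpha/j,A]c_v=(u_\alpha-v_\alpha)\,c_uAc_v+c_uE_\alpha(u)Ac_v-c_uAE_\alpha(v)c_v .
\end{equation}
The operator $\gamma^{-1}\int\sum_\alpha E_\alpha(u)c_u^2E_\alpha(u)\,du$ commutes with rotations, so it is a scalar. Taking its trace and using $\sum_\alpha E_\alpha(u)^2=2+1/j-2u\cdot J/j$, we see that the scalar is at most $\rho^2+1/j$. The triangle inequality applied to (\ref{split}), together with Lemma \ref{scr}, gives
\[
\gamma^{-2}\iint|u-v|^2\,\|c_uAc_v\|_2^2\,du\,dv\ge(1-3\rho)^2\|A\|_2^2 .
\]
The pairs with $|u-v|<\frac12$ contribute at most $\frac14\|A\|_2^2$. So there is a pair with $|u-v|\ge\frac12$ for which $y=c_uAc_v$ has $\|y\|_2$ bounded below.

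By Lemma \ref{move}, $y\in\cL$. By Lemmas \ref{caps} and \ref{alg}(ii), $y\in\cA$. Schur's lemma gives
\[
\one=\|y\|_2^{-2}\int g\,y^\dagger y\,g^{-1}\,dg,
\]
and Lemma \ref{alg}(iii) shows that $\one\in\cA$. Finally, the Fourier series of $c$ writes $c_u$, up to a negligible error, as a short combination of rotations.
\end{proof}

Fix $\beta=10^{-2}$. The \emph{spare region} is the set of levels of height greater than $1-\beta/32$ in the spin model. In the circuit model it is any one block.

\begin{proposition}\label{tools}
In either model:
\begin{enumerate}
\item[(a)] $[\cA,\cA]\subset\cL$.
\item[(b)] A cheap unitary which is the identity on a spare region belongs to $\cA$. If $H\in\cL$ is Hermitian, $\|H\|=O(1)$ and $H$ vanishes on a spare region, then $f(H)\in\cA$ for every tame $f$ with polylog supremum. In particular $H\in\cA$.
\item[(c)] $\cA$ contains the diagonal operators $e^{i\theta m}$ and the cutoffs. For $r\le4N$, it contains the projector on the levels whose residue modulo $r$ lies in a given interval.
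\end{enumerate}
In the circuit model, $\cA$ also contains the translations and all tensor products of Pauli matrices.
\end{proposition}

\begin{proof}
(a) By (\ref{part}) it suffices to treat $x=p_{u_1}x'p_{u_2}$ and $y=p_{u_3}y'p_{u_4}$ with $x',y'\in\cA$. Choose $e,e'$ separated from each other and from the $u_i$. Then
\[
\tilde x:=\sum_i\lambda_i\,[\,p_{u_1}x'g_i\,p_e,\ p_e\,g_i^{-1}p_{u_2}]\approx x-p_ezp_e
\]
for some $z$ of polylog norm, and $\tilde x\in\cL$. Define $\tilde y$ in the same way with $e'$. Then $[x,y]\approx[\tilde x,\tilde y]\in\cL$.

(c) Suppose that $e^{i\theta m}\in\cA$. Cutoffs are then obtained from their Fourier series. The Fourier coefficients of an interval modulo $r$ have total modulus $O(\log n)$, so Lemma \ref{alg}(iii) gives the projectors. In the spin model $e^{i\theta m}$ is a rotation up to a phase, which proves (c) there.

(b) Let $\Pi\in\cA$ project on the spare region, and let $e$ be the south pole or the spare block, so that $\Pi p_e=p_e$. Let $V$ be the given unitary. For $g\in\cG$, the operator $y=(\one-\Pi)gp_e$ equals $[y,\Pi]$, so it is in $\cL$ by (a). Therefore
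\[
VyV^\dagger=(\one-\Pi)Vg\,p_e\in\cL .
\]
This operator satisfies the hypothesis of Lemma \ref{alg}(ii). Indeed, in the spin model $p_ep_v$ is negligible unless $|v-e|\le4\rho$. In that case every $u$ not separated from $v$ has height at least $1-10^{-4}$, so $p_u(\one-\Pi)\approx0$. The circuit case is immediate.

Now take $g=g_i$, multiply by $\lambda_ip_eg_i^{-1}$ on the right and sum. This gives $(\one-\Pi)V\in\cA$, and $\Pi V=\Pi$. The statement on $f(H)$ follows by applying this to $e^{itH}$ and using the Fourier series of $f$.

Finally, in the circuit model, let $V$ be a product of polylog many gates on the qubits other than the leading ones. Applying $V$ only within block $u$ is a cheap unitary, which is in $\cA$ by (b). Multiplying by $p_u$ and summing gives $\one\otimes V\in\cA$. This yields the Pauli products and $e^{i\theta m}$, hence (c). By the quantum Fourier transform, it also yields the cyclic shifts within blocks. A translation is a sum of boundedly many products of such a shift, a block permutation and an interval projector.
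\end{proof}

\subsection{The poles}

The Dicke basis is singular at the levels $0$ and $n$. We handle a neighbourhood of level $0$ by squeezing, which drives every state away from it in time $O(\log n)$. Let $\omega$ be an even cutoff, equal to $1$ on $[-2\beta,2\beta]$ and supported in $[-3\beta,3\beta]$. Put
\[
K=\tfrac12\sum_{m\ge0}\omega(m/n)\sqrt{(m+1)(m+2)}\;\big(|m+2\rangle\langle m|-|m\rangle\langle m+2|\big).
\]

\begin{lemma}\label{squeeze}
In either model, $e^{tK}$ is cheap for polylog $|t|$.
\end{lemma}

\begin{proof}
In the spin model, the lower triangular part of $K/n$ is $(J_-/n)^2f$, where
\[
f(h)=\tfrac12\omega(h)\big((1-h)(1-h-1/n)\big)^{-1/2}
\]
is tame. So Proposition \ref{smooth} applies.

In the circuit model, label the levels modulo $M$ by $-M/2\le m<M/2$. Note that $3\beta n+2<M/2$. Put
\[
K_0=\tfrac12\sum_m\omega(m/n)\,m\,\big(|m+2\rangle\langle m|-|m\rangle\langle m+2|\big),
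\]
and let $K_-$ be the part of this sum with $m\le-3$. Since $K_0/n$ is smooth, $e^{tK_0}$ is cheap. The difference $B=K+K_--K_0$ equals $S^2f-fS^{-2}$, where $f$ is now the diagonal operator with entries
\[
f(m)=\tfrac12\omega(m/n)\big(\sqrt{(m+1)(m+2)}-m\big)\quad(m\ge0),
\]
$f(-1)=\frac12$, $f(-2)=1$, and $f=0$ elsewhere. On each interval $[2^k,2^{k+1})$ it is a uniformly bounded, uniformly tame function of $m/2^k$. Fourier expansion and Proposition \ref{tools}(c) give $f\in\cA$, so $B\in\cA$. The operator $B$ anticommutes with the Pauli matrix $Z$ of the digit of weight $2$. Hence $B=\frac12[Z,ZB]\in\cL$.

Say that $\sum_{|r|\le O(1)}S^rf_r$ has order $\nu$ if, for every $k$, the $k$-th differences of the $f_r$ are $O((1+|m|)^{\nu-k})$ uniformly in $n$. Then $K_0$ has order $1$ and $B$ has order $0$. The identity
\[
[S^rf,S^{r'}g]=S^{r+r'}\big((f(m+r')-f(m))g(m)-f(m)(g(m+r)-g(m))\big)
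\]
shows that the commutator of operators of orders $\nu,\nu'$ has order $\nu+\nu'-1$. Thus each nested commutator of $K_0$ and $B$ of fixed length at least two has norm $O(1)$.

A product formula of order $p$ for skew-Hermitian operators has error $O(t^{p+1})$ times the sum of the norms of the nested commutators of length $p+1$ \cite{CSTWZ}. It follows that $e^{t(K_0+B)}=e^{t(K+K_-)}$ is cheap. Conjugate it by the cheap diagonal operator equal to $i^m$ for $m<0$ and to $1$ otherwise. We obtain $e^{t(K-K_-)}$, and the product of the two is $e^{2tK}$.
\end{proof}

Let $I$ be the set of levels of height at most $4\beta$. Let $\chi$ be a cutoff, equal to $1$ on $[\beta/2,4\beta]$ and supported in $[\beta/4,5\beta]$.

\begin{lemma}\label{pole}
Consider the spin model, or the circuit model with $M\ge N$. If $\|\Gamma\|\le1$ and $\Gamma e^{-tK}\chi\in\cA$ for $0\le t\le5\log n$, then $\Gamma\Pi_I\in\cA$.
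\end{lemma}

\begin{proof}
The span of $I$ is invariant under $K$. Let $\psi$ be a unit vector in it, and put $\psi_t=e^{tK}\psi$. We first show that
\begin{equation}\label{escape}
\int_0^{5\log n}\|\chi\psi_t\|\,dt\ge c_0>0 .
\end{equation}
Let $K_\infty$ be defined like $K$, but on $\ell^2(\mathbb N)$ and with $\omega=1$. When $|m\rangle$ is identified with the $m$-th Hermite function, $e^{tK_\infty}$ is the unitary dilation of $L^2(\mathbb R)$ by $e^t$. A unit vector $f$ in the span of the first $N$ Hermite functions has $f'$ and $xf$ of $L^2$ norm $O(\sqrt n)$. Its $L^1$ and $L^\infty$ norms are therefore $O(\sqrt n)$. So the compression of $e^{tK_\infty}$ to the first $N$ levels has norm $O(ne^{-t/2})$.

Let $\eta$ equal $1$ up to height $\beta$, vanish from height $3\beta/2$ on, and be linear in between. Then $K\eta=K_\infty\eta$, and $[\eta,K]=[\eta,K]\chi$ has norm $O(1)$. From
\[
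\tfrac{d}{dt}\,\eta\psi_t=K_\infty\eta\psi_t+[\eta,K]\psi_t
\]
we obtain, for $4\log n\le s\le 5\log n$,
\[
1\le\|\chi\psi_s\|+\|\eta\psi_s\|\le\|\chi\psi_s\|+O(1/n)+O(1)\int_0^s\|\chi\psi_t\|\,dt .
\]
Integrating over a unit interval of $s$ proves (\ref{escape}).

By the Cauchy--Schwarz inequality, the average of $e^{-tK}\chi^2e^{tK}$ over $[0,5\log n]$ is at least $2\lambda:=c_0^2/(5\log n)^2$ on $I$. By the matrix Hoeffding inequality, some mean $y$ of polylog many of these operators is at least $\lambda$ on $I$. The operator $y$ belongs to $\cL$, commutes with $\Pi_I$ and vanishes above height $5\beta$.

Take a tame $f$ with $f(s)=1/s$ on $[\lambda,1]$ and $|f|\le2/\lambda$. By Proposition \ref{tools}, $f(y)$, $e^{tK}$ and $\chi$ are in $\cA$. The hypothesis then gives $\Gamma y\in\cA$, and $\Gamma\Pi_I=(\Gamma y)f(y)\Pi_I\in\cA$.
\end{proof}

\section{Construction of the controls and of the circuits}

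We call the range of heights $[\beta/8,1-\beta/8]$ the \emph{bulk}. Let $\xi$ be a cutoff, equal to $1$ on $[\beta/16,1-\beta/16]$ and supported in $(\beta/32,1-\beta/32)$. The nonzero entries of $(J_-/n)^r$ are $w_r(m/n)$, where
\[
w_r(h)=\prod_{i=1}^r\sqrt{(h+i/n)\big(1-h-(i-1)/n\big)} .
\]
For polylog $r$, both $w_r$ and $1/w_r$ are holomorphic and bounded by $e^{O(r)}$ on a fixed complex neighbourhood of the support of $\xi$. Let $\Theta$ be the reflection $|m\rangle\mapsto|n-m\rangle$. Up to a phase, it is the rotation by $\pi$ about the $x$ axis. Let $I'$ be the mirror image of $I$.

\subsection{Proof of Theorem \ref{T1}}

We work in the spin model, and start with a reduction.

\medskip
\noindent{\bf Fact.} \emph{If $\cA$ contains all translations within a window, then the gates on that window are cheap.}
\medskip

Indeed, by Proposition \ref{tools}(c), $\cA$ contains the projector on the levels of the window whose digit of weight $2^i$ is $0$. Multiplying by a translation by $2^i$ gives the raising operator of that qubit. Hence $\cA$ contains the Pauli products on any two qubits, extended by zero outside the window. Each nontrivial one is a multiple of the commutator of two others, so it lies in $\cL$ by Proposition \ref{tools}(a). This proves the Fact.

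\medskip
\noindent\emph{Step 1: translations within the bulk.}
View the levels inside $\ell^2(\mathbb Z)$. In this step $S$ denotes the shift on that space, that is, multiplication by $e^{i\varphi}$ on the Fourier side. For polylog $r\ge0$ we have $\xi S^r\xi=(J_-/n)^rf_r$, where $f_r(h)=\xi(h)\xi(h+r/n)/w_r(h)$ is tame. So $\xi f(\varphi)\xi$ is smooth for every bounded trigonometric polynomial $f$ of polylog degree.

Choose periodic cutoffs with $\zeta_1+\zeta_2=1$, each supported in a proper arc. Choose fixed real periodic tame functions $\phi_1,\phi_2$ with $e^{i\phi_\nu(\varphi)}=e^{i\varphi}$ on the support of $\zeta_\nu$. Replace all four functions by Fourier truncations of a polylog degree $d$. Then $|\phi_\nu'|\le C_0$ for a constant $C_0$, and for $|k|\le n$,
\[
S^k\approx e^{ik\phi_1}\zeta_1+e^{ik\phi_2}\zeta_2 .
\]
On the strip $|\mathrm{Im}\,\varphi|\le1/(2d)$ we have $|\phi_\nu'|\le2C_0$. Shifting the contour shows that the $r$-th Fourier coefficient of $e^{i\kappa\phi_\nu}$ has modulus at most $\exp((2C_0|\kappa|-|r|)/(2d))$.

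Let $E$ be an interval in the bulk, and let $|\kappa|\le|k|\le\beta n/(128C_0)$. Then $e^{i\kappa\phi_\nu}\zeta_\nu\Pi_E$ is negligible beyond distance $\beta n/32$ from $E$. Therefore $(\phi_\nu-\xi\phi_\nu\xi)e^{i\kappa\phi_\nu}\zeta_\nu\Pi_E\approx0$, and Duhamel's formula gives
\[
S^k\Pi_E\approx\sum_{\nu=1,2}e^{ik\xi\phi_\nu\xi}\,(\xi\zeta_\nu\xi)\,\Pi_E .
\]
All three factors are in $\cA$, by Propositions \ref{smooth} and \ref{tools}. Every translation within the bulk is a product of boundedly many such short translations, so it belongs to $\cA$.

\medskip
\noindent\emph{Step 2: all translations.}
Take a window of size $M\in(n/8,n/4]$ starting at $k_0=\lfloor n/4\rfloor$. Its gates are cheap, by Step 1 and the Fact. On $\mathbb C^M$, with $Q=\mathrm{diag}(i^m)$, we have
\[
e^{-tK}=e^{-tK/2}\,Q\,e^{tK/2}\,Q^{-1}.
\]
Global phases cancel in this group commutator. So the circuit part of Lemma \ref{squeeze} approximates $e^{-tK}$ by a mild number of gates, with no phase ambiguity. Let $W_t$ be the copy of $e^{-tK}$ on our window, extended by the identity. It is cheap in the spin model, and so it lies in $\cA$ by Proposition \ref{tools}(b).

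Let $\Gamma$ translate the levels of height at most $5\beta$ by $k_0$. Step 1 gives $\Gamma\chi\in\cA$, so $\Gamma e^{-tK}\chi=W_t\Gamma\chi\in\cA$. By Lemma \ref{pole}, $\Gamma\Pi_I\in\cA$. Thus $I$ can be translated into the bulk within $\cA$, and conjugation by $\Theta$ does the same for $I'$.

An arbitrary translation splits into boundedly many pieces whose source and target each lie in $I$, in $I'$ or in the bulk. Each piece is a product of the operators just constructed, their adjoints, and a translation within the bulk. Hence $\cA$ contains all translations, and the gates on every window are cheap.

\medskip
\noindent\emph{Step 3: the controls.}
Approximate each of the $s$ gates to error $\eps/(2s)$. This takes at most $\Lambda s^{1+\delta}\eps^{-\delta}$ steps in total. By periodicity, a twist with $t<0$ is also a twist with $t>0$, which gives the bound on $P_\eps$.

A twist with $0\le t\le1/n$ takes time $t/2$. Since $-J_z^2=J_x^2+J_y^2-j(j+1)$, a twist with $-1/n\le t<0$ is, up to a phase, a limit of products of rotations and forward twists of total duration $|t|$. So every step is realized to any accuracy in time at most $2/n$. This gives the bound on $T_\eps$. \qed

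\subsection{Proof of Theorem \ref{T2}}

We work in the circuit model with $N\le M<2N$. Operators on $\cS$, including rotations and the $c_u$, are extended by zero. The main task is to implement one rotation which moves the $z$ axis.

\medskip
\noindent\emph{Step 1: smooth operators in the bulk.}
Let $x$ be a polynomial in $J$ of polylog degree $d$ and polylog norm. Its $r$-th subdiagonal is $w_r(m/n)f_r(m/n)$, where $f_r$ is a polynomial of degree at most $d$. Interpolation at $d+1$ levels near $n/2$ bounds the coefficients of $f_r$ by $e^\Lambda$. The diagonals of $\xi x\xi$ are therefore tame functions of the height, and we can expand them in Fourier series of period $M/n$.

It follows that if $x$ is smooth in the spin model, then $\xi x\xi$ is smooth in the circuit model. It also vanishes on the first block. For Hermitian $x$, Propositions \ref{smooth} and \ref{tools}(b) give
\begin{equation}\label{bulkflow}
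\xi x\xi\in\cA,\qquad e^{in\,\xi x\xi}\in\cA .
\end{equation}

\medskip
\noindent\emph{Step 2: rotations in the bulk.}
We claim that $gc_u\in\cA$ whenever $g$ is a rotation and the heights of $u$ and $gu$ are in the bulk. First, $c_u\approx\xi c_u\xi\in\cA$.

Move $u$ to $gu$ along a parallel and then along a meridian, and finish with a rotation about $gu$. This writes $g$ as a product of three rotations $e^{-i\theta w\cdot J}$, during which the image $u(\theta)$ of $u$ stays in the bulk. By Lemma \ref{caps},
\[
\big(w\cdot J-\xi(w\cdot J)\xi\big)\,c_{u(\theta)}\approx0 .
\]
By Duhamel's formula, each of the three factors in $gc_u$ can be replaced by $e^{-i\theta\xi(w\cdot J)\xi}$. The claim follows from (\ref{bulkflow}).

\medskip
\noindent\emph{Step 3: a whole rotation.}
Let $\Gamma=e^{\pm i\pi J_y/4}$. If $u$ has height at most $5\beta+\rho$, its polar angle is less than $26^\circ$. The polar angle of $\Gamma u$ is then between $19^\circ$ and $71^\circ$, well inside the bulk.

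Insert the spin model partition (\ref{part}) to the right of $\Gamma$, and discard the terms that are negligible by Lemma \ref{caps}. With Step 2, this gives $\Gamma\chi\in\cA$. It also gives $(\one-\xi)\Gamma K\approx0$. Thus $K'=\Gamma K\Gamma^{-1}$ satisfies $K'\approx\xi K'\xi$. Since $K'/n$ is smooth in the spin model, (\ref{bulkflow}) yields
\[
\Gamma e^{-tK}\chi\approx e^{-t\xi K'\xi}\,\Gamma\chi\in\cA .
\]
By Lemma \ref{pole}, $\Gamma\Pi_I\in\cA$ for both signs.

The reflection $\Theta$ is a flip of all bits followed by a translation, so $\Theta\in\cA$. Since $\Theta\Gamma\Theta=\Gamma^{-1}$, we also have $\Gamma\Pi_{I'}\in\cA$. Put $\Pi_1=\Pi_I+\Pi_{I'}$, and let $\Pi_0$ project on the other levels of $\cS$. Then
\[
\Gamma=\Gamma\Pi_1+(\Gamma^{-1}\Pi_1)^\dagger\Pi_0+\Pi_0\Gamma\Pi_0 .
\]
Insert the partition in the last term. The operator $\Pi_0\Gamma c_u^2\Pi_0$ is negligible unless both $u$ and $\Gamma u$ are in the bulk, and then Step 2 applies. Hence $\Gamma\in\cA$.

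\medskip
\noindent\emph{Step 4: the circuits.}
The unitary $\tilde\Gamma=\Gamma+\Pi_{\{m>n\}}$ is in $\cA$. Let $X,Y,Z$ be the Pauli matrices of the last digit, so that $Z=(-1)^m$. By Proposition \ref{tools}(a),
\[
W=\tilde\Gamma Z\tilde\Gamma^\dagger=\tfrac1{2i}\,[\tilde\Gamma X\tilde\Gamma^\dagger,\ \tilde\Gamma Y\tilde\Gamma^\dagger]\in\cL .
\]
Since $W^2=\one$, we have $W=-ie^{i\pi W/2}$, so $W$ is a cheap unitary. It preserves $\cS$. There it is, up to a phase, a rotation by $\pi$ which exchanges the $x$ and $z$ axes.

Rotations about $z$ and twists have phases which are linear and quadratic in the digits of $m$. They extend to diagonal circuits with $O(q^2)$ gates. By the Euler decomposition, a product of rotations and $P$ twists is thus, up to a phase, the restriction to $\cS$ of a product of $O(1+P)$ cheap unitaries. Approximating each of them to error $\eps/O(s)$ proves the theorem in this case when $s\le n^3$.

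For an evolution of duration $T$, pass to the frame rotating with the controls. Up to a final rotation and a phase, the evolution is generated by $2(w(t)\cdot J)^2$ for a path of unit vectors $w(t)$. Cut it into $\lceil nT\rceil$ pieces of duration at most $1/n$. By Proposition \ref{smooth} in the spin model, each piece is a product of polylog many rotations and twists, up to a phase and a negligible error. For $s\le n^3$ we are reduced to the previous case.

For $s>n^3$, the general bound of $O(q^24^q)$ gates suffices. \qed

\section*{Appendix A: Proof of Proposition \ref{smooth}}

Put $R=\lceil\log^2n\rceil$ and $|A|=\|A\|/n$. Let $\mathfrak p_d$ be the space of skew-Hermitian elements of $\cP_d$, so that $[\mathfrak p_d,\mathfrak p_{d'}]\subset\mathfrak p_{d+d'}$. Call $B$ \emph{basic} if $e^{sB}$, for $|sB|\le1$, is a product of polylog many steps up to a phase and a negligible error.

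We first show that for every polylog $d_*$ there is a polylog $\Lambda\ge1$ with the following properties, for $d\le d_*$ and $A,B\in\mathfrak p_d$.
\begin{enumerate}
\item[(F1)] $|[A,B]|\le\Lambda|A|\,|B|$.
\item[(F2)] $A$ is a sum of at most $\Lambda$ basic elements of $\mathfrak p_{(1+1/R)d+2R^2}$, whose norms $|\cdot|$ add up to at most $\Lambda|A|$.
\end{enumerate}

\subsection*{The spin model}

Let $T$ be Hermitian of polylog degree, with component $T_l\neq0$ in $V_l$. By Schur orthogonality, every Hermitian $H\in V_l$ satisfies
\begin{equation}\label{schur}
H=\frac{2l+1}{\|T_l\|_2^2}\int\langle gT_lg^{-1},H\rangle\;gTg^{-1}\,dg .
\end{equation}
By Carath\'eodory's theorem, $H$ is a real combination of polylog many rotated copies of $T$. The moduli of the coefficients add up to at most $(2l+1)\|H\|_2/\|T_l\|_2$.

For (F1), take $T=f(J_z/j)\in V_l$ with $\deg f=l\ge1$ and $\|T\|=1$. Since $l^2=o(n)$, Markov's inequality gives $|f|\le2$ and $|f'|\le2l^2$ on $[-1,1]$. Hence $\|T\|_2\ge c/l$. An operator $B\in\cP_d$ has at most $2d+1$ diagonals, so $\|[T,B]\|\le(2d+1)(2l^2d/j)\|B\|$. Applying (\ref{schur}) to the components of $iA$ proves (F1).

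For (F2), conjugate $4J_x/N$ by $e^{ikJ_z^2/N}$, with $k=l+\frac12$. Every exponential of the resulting operator is a product of $O(l)$ steps. Its subdiagonal entries are
\[
\sqrt{1-z^2}\,e^{-ikz},\qquad z=1-2(m+1)/N .
\]
Truncate the Chebyshev series of $e^{-ikz}$ at degree $d'=\lceil(1+1/R)k+R^2\rceil$. The bound on the Bernstein ellipse of parameter $e^{1/R}$ gives an error of at most
\[
2R\,e^{k\sinh(1/R)-d'/R}\le2Re^{-R}.
\]
We obtain a Hermitian $T\in\cP_{(1+1/R)l+2R^2}$, of norm of order one, such that $iT$ and its rotated copies are basic. It remains to bound $\|T_l\|_2$ from below.

The subdiagonal element of $V_l$ is $\sqrt{1-z^2}$ times the orthogonal polynomial of degree $l-1$ for the weight $1-z^2$ on our grid. For the continuous weight, that polynomial is the derivative $P_l'$ of the Legendre polynomial. The Legendre equation and \cite[\S10.54]{DLMF} give
\[
\int_{-1}^1(1-z^2)(P_l')^2dz=\frac{2l(l+1)}{2l+1},\quad
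\Big|\int_{-1}^1(1-z^2)P_l'\,e^{-ikz}dz\Big|=\frac{\sqrt{2\pi}\,l(l+1)}{k^{3/2}}\,\mathsf J_k(k).
\]
The Bessel function satisfies $\mathsf J_k(k)\ge ck^{-1/3}$ \cite[\S\S10.14, 10.19]{DLMF}. So the normalized coefficient is at least $cl^{-1/3}$.

Replacing integrals by sums over the grid changes this inner product, and the Gram matrix of the normalized $P_1',\dots,P_l'$, by at most $\Lambda/n$. Therefore $\|T_l\|_2\ge c'l^{-1/3}$. Now (\ref{schur}) proves (F2), the component in $V_0$ being a scalar.

\subsection*{The circuit model}

The operators $D^rS^{r'}$ are orthonormal for the normalized trace, so the coefficients of $A$ are at most $\|A\|$. The commutator of two of them has norm $O(d^2/n)$, which gives (F1). For (F2) it suffices to show that $zW-\bar zW^\dagger$ is basic for $W=D^rS^{r'}$ and $z\in\mathbb C$.

The Fourier transform and the operators $\mathrm{diag}(e^{i\pi km^2/M})$, $k\in\mathbb Z$, have circuits with $O(q^2)$ gates. By conjugation they carry out Euclid's algorithm on $(r,r')$. It therefore suffices to implement the diagonal operator $\exp(i\,\mathrm{Re}(ze^{i\alpha m}))$, where $|z|=O(n)$ and $|\alpha|M$ is polylog.

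Write $e^{i\alpha m}=\prod_k(a_k+b_kZ_k)$, where $Z_k$ acts on digit $k$ and $|a_k|,|b_k|\le1$. Telescoping gives
\[
\mathrm{Re}(ze^{i\alpha m})=\mathrm{const}+\sum_kZ_k\,\mathrm{Re}(z_ke^{i\alpha m_{>k}}),\qquad|z_k|\le|z|,
\]
where $m_{>k}$ is the part of $m$ formed by the higher digits. Up to a negligible error, each coefficient is a polynomial in $m_{>k}$ of polylog degree, with dyadic coefficients of polylog length. Integer powers and iterated sums have Boolean circuits of logarithmic depth \cite{BCH}. So each bit of the value of this polynomial is computed in depth $O(\log\log n)$.

For each such bit $f$, we must apply $u^f$ to qubit $k$ for some $u\in SU(2)$. We use Barrington's construction \cite{Barr} in its one-qubit form \cite{CKP}. Every $u\in SU(2)$ is a commutator $vwv^{-1}w^{-1}$, and then
\[
u^{f\wedge f'}=v^fw^{f'}v^{-f}w^{-f'},\qquad u^{\neg f}=u\,(u^{-1})^f .
\]
The recursion uses $2^{O(\log\log n)}$ gates and no ancillas. This proves (F2).

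\subsection*{Factorization}

We now cancel the evolution order by order, as in the Zassenhaus formula. After subdividing time into polylog many pieces, it suffices to treat the evolution $U_0(s)$ generated by $sA(\tau)$, $0\le\tau\le1$. Here $A(\tau)\in\mathfrak p_{d_0}$, $|A(\tau)|\le1$, and $s$ is below an inverse polylog threshold of our choice. For $1\le r\le R$ put
\[
d_r=(1+1/R)^r(2r-1)(d_0+2R^2),
\]
and take $\Lambda$ for $d_*=(R+1)d_R$, which is polylog.

Suppose that $U_{r-1}(s)=\one+s^r\Omega_r+O(s^{r+1})$. We decompose $\Omega_r=\sum_kB_{r,k}$ by (F2), and set
\[
U_r(s)=\Big(\prod_ke^{-s^rB_{r,k}}\Big)U_{r-1}(s)=\one+O(s^{r+1}).
\]
Put $v_1=\Lambda(1+\sum_k|B_{1,k}|)$ and $v_r=\Lambda\sum_k|B_{r,k}|$ for $r\ge2$. Since $\Omega_1=\int A$, we have $v_1\le2\Lambda^2$. Write $v_{\le r}(s)=\sum_{i\le r}v_is^i$.

Each $U_r(s)$ is the evolution along a concatenated path $A_s(\tau)$, whose values are the \emph{letters} $sA(\tau)$ and $-s^iB_{i,k}$. Let $U(\tau)$ be the evolution from $\tau$ to the end of the path. Then
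\[
Y_r(s):=sU_r'(s)U_r(s)^{-1}=\int\mathrm{Ad}_{U(\tau)}\,s\partial_sA_s(\tau)\,d\tau .
\]
Apply $R$ times the identity
\[
\mathrm{Ad}_{U(\tau)}B=B+\int_{\tau'>\tau}\mathrm{Ad}_{U(\tau')}[A_s(\tau'),B]\,d\tau' .
\]
This writes $Y_r$ as a sum of integrals of nested commutators of at most $R$ letters, plus a remainder with $R+1$ letters. In the remainder the only other operation is a unitary conjugation, which preserves the norm.

For $r\ge2$, the coefficient of $s^r$ in $Y_{r-1}$ is $r\Omega_r$, and only terms with at least two letters contribute to it. By induction, $\Omega_r$ has degree at most $(1+1/R)^{r-1}(2r-2)(d_0+2R^2)$. Hence $B_{r,k}\in\mathfrak p_{d_r}$, and all our uses of (F1) and (F2) are within degree $d_*$. The operator $s\partial_s$ contributes a factor of at most $r$, so $v_r$ is at most $\Lambda$ times the coefficient of $s^r$ in $\sum_{k\ge2}v_{\le r-1}(s)^k$. With $s_0=1/(16\Lambda^3)$, this gives
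\[
v_{\le r}(s_0)\le\frac1{8\Lambda}+\Lambda\,\frac{v_{\le r-1}(s_0)^2}{1-v_{\le r-1}(s_0)} .
\]
By induction, $v_{\le r}(s_0)\le1/(4\Lambda)$ for all $r\le R$.

In $Y_R$ the terms of degree at most $R$ in $s$ cancel. The others, including the remainder, satisfy, for $s\le s_0$,
\[
|Y_R(s)|\le R\,(s/s_0)^{R+1}\sum_{k\ge1}v_{\le R}(s_0)^k\le R\,(s/s_0)^{R+1}.
\]
Integrating, $\|U_R(s)-\one\|\le n3^{-R}$ for $s\le s_0/3$. This is negligible. So $U_0(s)$ is, up to a negligible error, a product of at most $R\Lambda$ exponentials of basic elements with $|s^rB_{r,k}|\le1$. \qed

\section*{Appendix B: The action of $J_z^2$ on spherical tensors and proof of Lemma \ref{scr}}

The rank $l$ was used as a measure of operator size in \cite{YL}, to bound its growth from above. We need a bound from below, and we obtain it by following the harmonic number of $l$.

Let $T_{l,\mu}$, $|\mu|\le l$, be an orthonormal basis of $V_l$ with $[J_z,T_{l,\mu}]=\mu T_{l,\mu}$. We work with traceless operators, so $l\ge1$. Define self-adjoint maps on this space by
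\[
G(A)=\tfrac1N[J_z^2,A],\qquad F|_{V_l}=1+\tfrac12+\dots+\tfrac1l .
\]
The operator $T_{l,\mu}$ is $J_\pm^{|\mu|}$ times a polynomial of degree $l-|\mu|$. The squared entries of $J_-^{|\mu|}$ are proportional to the Hahn weight on $\{0,\dots,n-|\mu|\}$ with both parameters equal to $|\mu|$. On this diagonal, $G$ is multiplication by $\mu(n-|\mu|-2m)/N$. The recurrence for Hahn polynomials \cite[\S18.22]{DLMF} therefore gives, for a suitable choice of signs,
\[
G(T_{l,\mu})=a_{l+1}T_{l+1,\mu}+a_lT_{l-1,\mu},\qquad
b_l:=a_l^2=\frac{\mu^2(l^2-\mu^2)}{4l^2-1}\Big(1-\frac{l^2}{N^2}\Big).
\]
Note that $b_{|\mu|}=b_N=0$, and that $G=0$ when $\mu=0$.

For fixed $\mu\ne0$, the nonzero entries of the commutators on and above the diagonal are
\begin{align*}
[G,F]_{l-1,l}&=a_l/l,\\
(\mathrm{ad}_G^2F)_{l,l}&=e_l:=2\Big(\frac{b_l}{l}-\frac{b_{l+1}}{l+1}\Big),
\qquad(\mathrm{ad}_G^2F)_{l-1,l+1}=-\frac{a_la_{l+1}}{l(l+1)},\\
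(\mathrm{ad}_G^3F)_{l-1,l}&=a_l\Big(e_l-e_{l-1}+\frac{b_{l+1}}{l(l+1)}-\frac{b_{l-1}}{(l-1)l}\Big),\\
(\mathrm{ad}_G^3F)_{l-1,l+2}&=\frac{2a_la_{l+1}a_{l+2}}{l(l+1)(l+2)} .
\end{align*}
As a function of real $l\in[|\mu|,N]$, $b_l$ has $k$-th derivative $O(l^{2-k})$, uniformly in $\mu$ and $n$. So $a_l=O(l)$, and the bracket in the third line is $O(1/l)$. Hence $\|\mathrm{ad}_G^3F\|=O(1)$.

Next, $\sum_{|\mu|\le l}\mu^2(l^2-\mu^2)=l(l^2-1)(4l^2-1)/15$, so that
\[
\sum_\mu b_l/l=\tfrac1{15}(l^2-1)(1-l^2/N^2).
\]
Subtracting consecutive values, we find
\begin{equation}\label{drift}
-\frac1{2l+1}\sum_{|\mu|\le l}e_l=\frac2{15}\Big(1-\frac{2l(l+1)}{N^2}\Big).
\end{equation}

Let $A=\sum_lA_l$ with $\|A\|_2=1$. Put $\Phi(A)=\langle A,FA\rangle$ and
\[
\kappa(A)=\sum_ll(l+1)\|A_l\|_2^2=\sum_\alpha\|[J_\alpha,A]\|_2^2 .
\]
A \emph{kick} conjugates $A$ by a Haar random rotation and then by the twist $e^{-i\tau J_z^2/N}$, which acts as $e^{-i\tau G}$. Call the result $A'$. By Schur orthogonality, averaging over the rotation replaces a quadratic form in $A$ by its normalized trace on each $V_l$. The first order term in $\tau$ therefore vanishes, and Taylor's formula with (\ref{drift}) gives
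\[
\mathbb E\,\Phi(A')=\Phi(A)+\frac{\tau^2}{15}\Big(1-\frac{2\kappa(A)}{N^2}\Big)+O(\tau^3),
\]
with an absolute constant in the remainder.

Fix a small constant $\tau$. Whenever $\kappa(A)<N^2/4$, some kick increases $\Phi$ by at least $\tau^2/60$. Since $0\le\Phi\le1+\log n$, this can happen only $O(\log n)$ times in a row. Starting from $J_z/\|J_z\|_2$, we therefore reach $\kappa\ge N^2/4$ after $O(\log n)$ kicks. \qed

\end{document}
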